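# Final opinions of the Friedkin–Johnsen model over sparse supercritical block models with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The final opinions of the Friedkin–Johnsen (FJ) model over a random graph are commonly predicted from the expected graph. When degrees are bounded, this prediction can be wrong by a constant. This paper finds the correct prediction for undirected block models with any number of communities, possibly of very different sizes. The main case covered is the following: expected degrees lie in a fixed compact subset of $(1,\infty)$, the community graph is connected, linked communities share at least $(\log n)^C$ links in expectation, and stubbornness is constant within each community. With high probability, the distribution of final opinions in every community is then close to that at the root of a Poisson branching tree. The error bound does not depend on the stubbornness, which may be arbitrarily small and may vanish outside one community. For stochastic block models with a common expected degree $d>1$ and stubbornness at most $(\log n)^{-C}$, the prediction is explicit. The giant component follows the FJ model over the expected graph with the stubbornness divided, to leading order, by $v=1-2/(d(1+q))$, where $q$ is the extinction probability of the tree.

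## I. Introduction

In the FJ model [2], each agent repeatedly compromises between its initial opinion and the mean opinion of its neighbors. The outcome depends on the whole network, which is rarely observed. One would therefore like to predict it from a random graph model.

Wang, Xing and Johansson [1] compare the final opinions with those over the expected graph when one community is partially stubborn. They require each non-stubborn agent to have more than $8\log n$ stubborn neighbors in expectation. Related results for the gossip model [3] and for Erdős–Rényi graphs [4] also need logarithmic degrees, and the mean-field limit in [5] needs diverging degrees. For bounded degrees, Fraiman, Lin and Olvera-Cravioto [6] obtain a tree limit over directed graphs. There every agent gives a fixed positive weight to an external signal, so distant agents have little effect. At the other extreme, Acemoglu et al. [7] show that most agents have nearly the same mean opinion if the network mixes fast relative to the influence of the stubborn agents.

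These results do not cover networks in which agents have few neighbors, stubborn influence is weak or remote, and communities mix slowly. A final opinion is then determined by agents far outside any tree-like neighborhood. Results on random walks address special geometries. Hermon, Šarković and Sousi [8] study mixing for a bounded number of communities of comparable size and minimum degree at least three. Homogenization on percolation clusters [9], [10] relies on the translation invariance of a lattice.

This paper gives two results for block models with an arbitrary connected community graph. Both assume expected degrees in $[1+1/\Lambda,\Lambda]$ and at least $\Lambda^{C}$ expected links between linked communities, for some $\Lambda\ge\log n$. The logarithmic requirement thus falls on pairs of communities and no longer on single agents.

- Theorem 1 shows that the branching tree predicts the opinion distribution of every community within $1/\Lambda$, uniformly over the stubbornness of the communities. It also determines every final opinion in the giant component, within $1/\Lambda$, from a deterministic vector and $\Lambda^{O(1)}$ rounds of the dynamics.
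- Theorem 2 treats stochastic block models with equal expected degrees, in which stubborn agents are either weakly stubborn or form small groups attached to one non-stubborn community each. The expected graph then predicts the giant component after an explicit change of the stubbornness, provided the new values do not exceed one. Example 1 shows that the change is necessary.

The proofs use several known tools: sprinkling [12], the leverage argument of Spielman and Srivastava [13], approximate correctors in the spirit of Kipnis and Varadhan [14], and discrete forms of Caccioppoli's inequality and Moser's logarithmic estimate [15]. The constant $v$ is the speed of the random walk on a Poisson tree, found by Lyons, Pemantle and Peres [11].

Section II collects preliminaries and Section III states the problem. Section IV contains the results and proofs, and Section V gives examples.

**Notation.** Products, powers and inequalities of vectors are entrywise. A vector indexed by communities is also read as a vector indexed by agents. The semidefinite order is $\preceq$, and $d_{\mathrm W}$ is the 1-Wasserstein distance. Constants in $O(\cdot)$ are absolute.

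## II. Preliminaries

### A. Random graph model and branching tree

Let $\mathcal V=[n]$ be partitioned into communities $\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_a$, and let $c_i$ be the community of agent $i$. For a symmetric $\Psi=[\psi_{ij}]\in[0,1]^{n\times n}$, the graph $\mathcal G\sim\mathrm{RG}(\mathcal V,\Psi)$ contains each link $\{i,j\}$, $i\ne j$, independently with probability $\psi_{ij}$. Its adjacency, degree and Laplacian matrices are $A$, $D$ and $L=D-A$. Agent $i$ has $d_i$ neighbors, of which $d_i^b$ lie in $\mathcal V_b$.

The expected graph has weights $\Psi$. The diagonal of $\Psi$ generates no links but is kept in all deterministic quantities. A stochastic block model (SBM) has $\psi_{ij}=\pi_{c_ic_j}$ for all $i,j$.

**Definition 1 (Branching tree).** The tree $\mathcal T_i$ has a root $o$ labelled $i$. Independently, each vertex labelled $j$ has a Poisson$(\psi_{jk})$ number of children labelled $k$, for every $k\in\mathcal V$. A vertex inherits the community, stubbornness and initial opinion of its label. Expectation over $\mathcal T_i$ is written $\mathbb E_i$.

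For a sum $Y=\sum_{i\in\mathcal V_a}F(i)$ over the graph, its *tree value* is $Y^{\mathcal T}=\sum_{i\in\mathcal V_a}\mathbb E_iF(o)$.

With a uniform root label, the tree is a local limit of finite random graphs [16], hence unimodular. Theorem 4.1 of [17] gives the following.

**Lemma 1 (Reversibility).** Let $(X_t)$ be the simple random walk from the root. Under the measure $\sum_i\mathbb E_i[d_o\,\cdot\,]$, the labelled tree with the marked path $(X_0,\dots,X_t)$ has, up to isomorphism, the same distribution as with $(X_t,\dots,X_0)$, and as with $(X_1,\dots,X_{t+1})$.

### B. FJ model

Let $\mathbf s=\mathbf x(0)$ have entries in $[0,1]$, and let $\Theta=\mathrm{diag}(\theta_i)$ be the stubbornness matrix. Over a locally finite graph, the FJ model is
$$\mathbf x(t+1)=Q\mathbf x(t)+\Theta\mathbf s,\qquad Q=(I-\Theta)D^{-1}A.\tag{1}$$
Isolated agents keep their opinions.

Let $(X_t)$ be the simple random walk. Given the walk, let $\xi_t$ be independent Bernoulli$(\theta_{X_t})$ variables, and put $\tau=\min\{t:\xi_t=1\}$. Write $\mathsf E_i$ for expectation when $X_0=i$. If (1) is started from a vector $\mathbf u$, with the term $\Theta\mathbf s$ unchanged, its iterates are
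$$z_i^{(t)}=\mathsf E_iZ_t,\qquad Z_t=s_{X_\tau}1_{\{\tau<t\}}+u_{X_t}1_{\{\tau\ge t\}}.\tag{2}$$

The final opinion $x_i(\infty)$ is the limit of the time averages of $x_i(t)$. It exists on every finite component. If $\tau<\infty$ almost surely, it is the ordinary limit $\mathsf E_is_{X_\tau}$.

Put $\kappa_i=\theta_i/(1-\theta_i)$ and $\mu_i=(1+\kappa_i)d_i$. As in [1], define
$$M=L+\mathrm{diag}(\kappa_id_i)=\mathrm{diag}(\mu_i)(I-Q).$$
The matrix $Q$ is self-adjoint for the $\mu$-weighted inner product $\langle\cdot,\cdot\rangle_\mu$, with spectrum in $[-1,1]$. Since $1-\lambda^t\le t(1-\lambda)$ on this interval,
$$\langle\mathbf f,(I-Q^t)\mathbf f\rangle_\mu\le t\,\mathbf f^\top M\mathbf f.\tag{3}$$

### C. Concentration inequalities

Besides the scalar Chernoff bounds, we use the following consequence of [18, Theorem 1.1].

**Lemma 2 (Matrix Chernoff inequality).** Let $\Gamma\succeq0$ have order at most $n$. Let $Y_k$ be independent random matrices with $0\preceq Y_k\preceq\beta\Gamma$ and $\sum_k\mathbb EY_k\succeq\Gamma$. Then $\sum_kY_k\succeq\Gamma/2$ with probability at least $1-ne^{-1/(8\beta)}$.

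## III. Problem formulation

Define
$$m_{ab}=\sum_{i\in\mathcal V_a,\,j\in\mathcal V_b}\psi_{ij},\qquad m_a=\sum_bm_{ab}.$$
Let $\Lambda\ge\log n$ be an integer and let $C_0=3200$. No attempt is made to optimize this exponent.

**Assumption 1.**

1. For every agent, $1+1/\Lambda\le\sum_j\psi_{ij}\le\Lambda$.
2. For all $a,b$, either $m_{ab}=0$, or $m_{ab}\ge\Lambda^{C_0}$ and the entries of $\Psi$ on $\mathcal V_a\times\mathcal V_b$ are within a factor $\Lambda$ of each other.
3. The graph on $[K]$ formed by the pairs with $m_{ab}>0$ is connected.

**Assumption 2.** All agents of $\mathcal V_a$ have the same stubbornness $\theta_a\in[0,1)$, and some $\theta_a$ is positive. The vector $\mathbf s\in[0,1]^n$ is deterministic.

The root of the tree has a final opinion almost surely. Indeed, on an infinite tree the walk visits infinitely many vertices. At each first visit the descendants are unexplored. So, with conditional probability bounded away from zero, some $\xi_t$ equals one within the next $K$ steps. Hence $\tau<\infty$.

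Let $\nu_a$ be the law of $x_o(\infty)$ on $\mathcal T_i$, with $i$ uniform in $\mathcal V_a$. Let $\hat\nu_a$ be the empirical distribution of $\{x_i(\infty):i\in\mathcal V_a\}$ on $\mathcal G$.

**Problem.** Bound $d_{\mathrm W}(\hat\nu_a,\nu_a)$ independently of the stubbornness and the community graph, and relate the resulting prediction to the expected graph.

## IV. Main results

Throughout, $\Lambda$ exceeds a large absolute constant. The lemmas use only the weaker condition $\log n\le2\Lambda$, which will matter in the proof of Theorem 1. Set
$$T=\Lambda^{160},\qquad\eta=T^{-6},\qquad\ell=\Lambda^5,$$
so that $\Lambda^{C_0}=T^{20}$. Assumption 1 gives, for $i\in\mathcal V_a$ and $j\in\mathcal V_b$,
$$T^{19}\le n_a\le m_a\le\Lambda n_a,\qquad\frac{m_{ab}}{\Lambda n_an_b}\le\psi_{ij}\le\frac{\Lambda m_{ab}}{n_an_b}\le T^{-19}.\tag{4}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\Lambda^2+O(\Lambda)}$. Intersections of $(n\Lambda)^{O(1)}$ such events also hold w.o.p. By the Chernoff bound, all degrees are at most $\Lambda^2$ w.o.p.

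Let $\chi$ indicate that a vertex lies in a component with at least $\ell$ vertices, on the graph or on the tree. Let $\mathcal B$ be the set of such agents and $\mathcal B_a=\mathcal B\cap\mathcal V_a$. From now on $M$, $Q$ and $\langle\cdot,\cdot\rangle_\mu$ are restricted to $\mathcal B$. For $\phi\in\mathbb R^K$, define
$$\mathcal D(\phi)=\tfrac12\sum_{a,b}m_{ab}(\phi_a-\phi_b)^2,\qquad\mathcal H(\phi)=\phi^\top H\phi=\mathcal D(\phi)+\sum_a\kappa_am_a\phi_a^2.$$

### A. Concentration of local statistics

A *local test* is a randomized procedure that opens at most $T^2$ vertices and returns a number in $[0,1]$. It first opens its starting vertex, and afterwards only neighbors of opened vertices. Opening a vertex reveals its neighbors and their labels.

**Lemma 3.** Let $F(i)$ be the mean output of a fixed local test started at $i$. Then w.o.p., for all $a,b$,

- $\sum_{i\in\mathcal V_a}F(i)$ is within $\eta n_a$ of its tree value;
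- $\sum_{i\in\mathcal V_a}d_i^bF(i)$ is within $\eta m_{ab}$ of its tree value.

*Proof.* Call the second sum $Y$, and assume $m_{ab}>0$. A *run* at $(i,j)\in\mathcal V_a\times\mathcal V_b$ queries $A_{ij}$ and returns $0$ if the link is absent. Otherwise it performs the test from $i$, but returns $0$ on opening a vertex of degree above $\Lambda^2$. Let $Y'$ be the sum over $(i,j)$ of the mean outputs given $\mathcal G$. Then $Y'=Y$ w.o.p.

Let $k=6\Lambda^2/\eta$. Expand $\mathbb E(Y')^k$ as a sum, over $k$-tuples of pairs, of expected products of the outputs of $k$ runs with independent internal randomness. Condition on the history of fewer than $k$ runs, all with nonzero output. They have revealed at most $T^9/4$ links. Let $S$ be the set of endpoints of these links. Every revealed pair meets $S$, and the unrevealed pairs keep their original independent laws.

We bound the conditional mean output of the next run, summed over $(i,j)$. Pairs meeting $S$ contribute at most $T^{10}$. For distinct $i,j\notin S$, condition on $A_{ij}=1$, which has probability $\psi_{ij}$. Couple the run with the test on $\mathcal T_{ij}$, the tree obtained by attaching an independent $\mathcal T_j$ to the root of $\mathcal T_i$.

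At any time, at most $T^9$ labels lie in $S$ or have appeared in the current run. Call them used. When $w$ is opened, its links to unused labels can be coupled with the Poisson offspring numbers, except with probability $\sum_{w'}\psi_{ww'}^2\le\Lambda T^{-19}$. The probability of a new link to a used label, or of a child with a used label, is at most $2T^{-10}$. Thus the whole coupling fails with probability at most $3T^{-8}$.

The size-biasing identity for Poisson variables gives
$$\sum_{j\in\mathcal V_b}\psi_{ij}\,\mathbb E_{\mathcal T_{ij}}F(o)=\mathbb E_i[d_o^bF(o)].$$
The conditional sum is therefore at most $Y^{\mathcal T}+\eta m_{ab}/4$. By induction, $\mathbb E(Y')^k\le(Y^{\mathcal T}+\eta m_{ab}/4)^k$. Since $Y^{\mathcal T}\le m_{ab}$, Markov's inequality yields
$$\mathbb P(Y'>Y^{\mathcal T}+\eta m_{ab}/2)\le(1-\eta/6)^k\le e^{-\Lambda^2}.$$

For the lower tail, apply this to $1-F$ and use that $\sum_{i\in\mathcal V_a}d_i^b\ge(1-\eta/2)m_{ab}$ w.o.p. This last inequality is a Chernoff bound, since by (4) the omitted diagonal accounts for at most $\Lambda m_{aa}/n_a$.

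The first sum is treated in the same way. Runs start at $i$ without a query, $S$ includes the earlier starting vertices, and the coupling is with $\mathcal T_i$. ∎

Tests with values in $[-\lambda,\lambda]$ are handled through their positive and negative parts, which multiplies the error by $2\lambda$.

### B. Lower bound for $M$

The analysis in [1] rests on a lower bound for $\lambda_{\min}(M)$. Here this eigenvalue can be arbitrarily small. We show instead that vectors of low energy are nearly constant on each community.

**Lemma 4.** W.o.p., $\mathcal B$ is connected, $|\mathcal B_a|\ge n_a/(6\Lambda)$ for all $a$, and every $\mathbf f\in\mathbb R^{\mathcal B}$ satisfies
$$\|\mathbf f-\phi\|_\mu^2+\mathcal H(\phi)\le\Lambda^{33}\,\mathbf f^\top M\mathbf f,\tag{5}$$
where $\phi_a$ is the mean of $\mathbf f$ over $\mathcal B_a$. This also holds when $\Theta=0$.

*Proof.* Put $\delta=\Lambda^{-6}$ and $\ell_1=\Lambda^{13}$. Delete each link of $\mathcal G$ independently with probability $\delta$, obtaining $\mathcal G'\sim\mathrm{RG}(\mathcal V,(1-\delta)\Psi)$. Let $\mathcal U\subseteq\mathcal B$ be the union of its components of size at least $\ell$.

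**Step 1: component sizes.** Explore the component $\mathcal C$ of an agent in $\mathcal G'$. While fewer than $\ell_1$ vertices have been found, the number $Y$ of new vertices at an opening is a sum of independent Bernoulli variables with total mean at least $1+1/(2\Lambda)$. For $\lambda=1/(4\Lambda)$,
$$\mathbb Ee^{-\lambda(Y-1)}\le\exp\{\lambda-(1+2\lambda)(\lambda-\lambda^2/2)\}\le e^{-\lambda^2}.$$
If $\alpha_t$ vertices await opening after $t$ openings, then $e^{-\lambda\alpha_t+\lambda^2t}$ is a supermartingale. Optional stopping gives
$$\mathbb E\big[e^{|\mathcal C|/(16\Lambda^2)};\,|\mathcal C|<\ell_1\big]\le e^{-1/(4\Lambda)}.\tag{6}$$
The same bound holds for the trees of $\Psi$ and $(1-\delta)\Psi$, with $\ell_1=\infty$. In particular, they are infinite with probability at least $1/(5\Lambda)$.

By (6), w.o.p. every component of $\mathcal G'$ in $\mathcal U$ has at least $\ell_1$ vertices. The first part of Lemma 3 also applies to $(1-\delta)\Psi$, because its proof uses only upper bounds on $\Psi$ and the lower bound on $n_a$. It gives $|\mathcal U\cap\mathcal V_a|\ge n_a/(6\Lambda)$ w.o.p. Fix such a $\mathcal G'$.

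**Step 2: restoring the deleted links.** Let $\bar L_{\mathcal U}$ and $L'$ be the Laplacians of the expected graph and of $\mathcal G'$, both induced on $\mathcal U$. In this step, let $\phi_a$ and $\sigma_a^2$ be the mean and variance of $\mathbf f$ over $\mathcal U\cap\mathcal V_a$. By (4),
$$\mathbf f^\top\bar L_{\mathcal U}\mathbf f\ge\frac1{72\Lambda^3}\sum_{a,b}m_{ab}\big[\sigma_a^2+\sigma_b^2+(\phi_a-\phi_b)^2\big].$$
Hence
$$\Phi:=\sum_{i\in\mathcal U}(f_i-\phi_{c_i})^2+\mathcal D(\phi)\le\Lambda^4\,\mathbf f^\top\bar L_{\mathcal U}\mathbf f.\tag{7}$$

Each $i\in\mathcal U$ lies in a connected set of $\ell_1$ vertices of $\mathcal G'$. Some vertex $k$ of this set has $(f_k-\phi_{c_k})^2\le\Phi/\ell_1$. Following a path from $i$ to $k$ within the set gives
$$(f_i-f_k)^2\le\ell_1\mathbf f^\top L'\mathbf f,\qquad|\phi_{c_i}-\phi_{c_k}|\le\ell_1\sqrt{\Phi/T^{20}}\le\sqrt{\Phi/\ell_1}.$$
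Therefore, for $i,j\in\mathcal U$ with $\psi_{ij}>0$,
$$|f_i-f_j|\le2\sqrt{\ell_1\mathbf f^\top L'\mathbf f}+5\sqrt{\Phi/\ell_1}.$$
With $\Gamma=\delta(\ell_1^2L'+\bar L_{\mathcal U})$, this and (7) imply
$$(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\preceq29\Lambda^{-3}\,\Gamma.$$

Given $\mathcal G'$, the $A_{ij}$ are independent with means at least $\delta\psi_{ij}$. Apply Lemma 2 to the matrices $A_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ for pairs in $\mathcal U$, together with $\delta\ell_1^2=\Lambda^{20}$ deterministic copies for each link of $\mathcal G'$ in $\mathcal U$. We obtain $(\Lambda^{20}+1)L\succeq\Gamma/2$ w.o.p., and so
$$\bar L_{\mathcal U}\preceq4\Lambda^{26}L.\tag{8}$$

**Step 3: from $\mathcal U$ to $\mathcal B$.** By Markov's inequality, w.o.p. $\mathcal G$ is such that (8) has conditional probability at least $3/4$. Given $\mathcal G$, any two agents of $\mathcal B$ both lie in $\mathcal U$ with probability at least $1-2\ell\delta\ge3/4$. Averaging (8) over the event on which it holds gives $\bar L_{\mathcal B}\preceq8\Lambda^{26}L$.

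Inequality (7) also holds with $\mathcal B$ in place of $\mathcal U$. With means now taken over $\mathcal B_a$,
$$\sum_{i\in\mathcal B}(f_i-\phi_{c_i})^2+\mathcal D(\phi)\le8\Lambda^{30}\,\mathbf f^\top L\mathbf f.$$
Thus $\mathbf f^\top L\mathbf f=0$ forces $\mathbf f$ to be constant, so $\mathcal B$ is connected. Finally, $1\le d_i\le\Lambda^2$ on $\mathcal B$ and $m_a\le6\Lambda^2|\mathcal B_a|$, so
$$\sum_{i\in\mathcal B_a}d_i(f_i-\phi_a)^2+m_a\phi_a^2\le7\Lambda^2\sum_{i\in\mathcal B_a}d_if_i^2.$$
Multiply this by $\kappa_a$, sum over $a$, and add $\Lambda^2$ times the previous inequality. This proves (5). ∎

For Erdős–Rényi graphs with fixed mean degree, sharper estimates are known [19], [20]. The point of (5) is that it holds for every connected community graph.

**Lemma 5.** On the event of Lemma 4, let $k\in\mathcal B$, $\mathbf g=M^{-1}\mathbf e_k$ and $\gamma=\sqrt{\mathbf g}$. If $\phi$ is the vector of community means of $\gamma$, then
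$$\|\gamma-\phi\|_\mu^2+\mathcal H(\phi)\le\Lambda^{35}.$$

*Proof.* The set $\mathcal B$ is connected and contains a stubborn agent, so $M$ is invertible and $\mathbf g\ge0$. Summing $M\mathbf g=\mathbf e_k$ over $\mathcal B$, and then over $\{i:g_i>t\}$, gives
$$\sum_i\kappa_id_ig_i=1,\qquad\sum_{i,j:\,g_i>t\ge g_j}A_{ij}(g_i-g_j)\le1.$$
In particular, $\mathbf g$ changes by at most one along a link, and $\max\mathbf g-\min\mathbf g\le n$.

Let $\gamma'=\sqrt{\mathbf g+n^{-2}}$. Since $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$,
$$\gamma'^\top L\gamma'\le\frac14\int_{\min\mathbf g}^{\max\mathbf g}\frac{dt}{t+n^{-2}}\le\frac14\log(1+n^3).$$
Also $0\le\gamma'-\gamma\le1/n$. Hence $\gamma^\top M\gamma\le\frac12\log(1+n^3)+2\le4\Lambda$, and (5) applies. ∎

### C. Probability bound for the final opinions

For $\mathbf u\in[0,1]^K$, use the iterates (2) to define
$$\mathbf z=\frac1T\sum_{t<T}\mathbf z^{(t)},\qquad r_a(\mathbf u)=\frac1T\sum_{i\in\mathcal V_a}\mathbb E_i\big[\chi\mu_o(z_o^{(T)}-u_a)\big].\tag{9}$$
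The deterministic vector $\mathbf r(\mathbf u)$ measures the drift away from $\mathbf u$ on the tree.

For $\phi\ge0$ we have
$$\phi_a|u_a-u_b|\le|\phi_au_a-\phi_bu_b|+|\phi_a-\phi_b|.\tag{10}$$
By the Cauchy–Schwarz inequality, it follows that
$$\tfrac12\sum_{a,b}m_{ab}|\phi_a^2-\phi_b^2||u_a-u_b|\le2\mathcal D(\phi)+2\sqrt{\mathcal D(\phi)\mathcal D(\phi\mathbf u)}.\tag{11}$$
Also, every symmetric matrix $G$ satisfies
$$(\phi\mathbf u)^\top G(\phi\mathbf u)=-\tfrac12\sum_{a,b}G_{ab}u_au_b(\phi_a-\phi_b)^2+\sum_a\phi_a^2u_a[G\mathbf u]_a.\tag{12}$$

**Lemma 6.** Let $\mathbf u\in[0,1]^K$ be deterministic. Suppose that for all $\phi\ge0$,
$$\mathcal H(\phi\mathbf u)\le2\sqrt T\,\mathcal H(\phi),\qquad\Big|\sum_a\phi_a^2r_a(\mathbf u)\Big|\le5T^{-1/4}\mathcal H(\phi).\tag{13}$$
Then w.o.p. $\max_{k\in\mathcal B}|x_k(\infty)-z_k|=O(\Lambda^{-5})$.

*Proof.* Put $\zeta=\mathbf z^{(T)}-\mathbf u$, so that $|\zeta_i|\le1$. Telescoping gives $(I-Q)(\mathbf x(\infty)-\mathbf z)=\zeta/T$. With $\gamma$ and $\phi$ from Lemma 5,
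$$x_k(\infty)-z_k=\frac1T\big\langle\phi^2+2\phi(\gamma-\phi)+(\gamma-\phi)^2,\ \zeta\big\rangle_\mu.\tag{14}$$
The vector $\phi$ is random, but none of the events used below depends on $\phi$ or $k$. Let $N_{ab}=\sum_{i\in\mathcal B_a}d_i^b=N_{ba}$. By Lemma 3, $N_{ab}\le2m_{ab}$ w.o.p.

**Step 1: the last two terms of (14).** By Jensen's inequality,
$$\zeta_i^2\le\sum_j[Q^T]_{ij}(u_j-u_i)^2+1-[Q^T\mathbf 1]_i.$$
Moreover, for any $\mathbf f$,
$$\langle\mathbf f,(I-Q^T)\mathbf f\rangle_\mu=\tfrac12\sum_{i,j}\mu_i[Q^T]_{ij}(f_i-f_j)^2+\sum_i\mu_if_i^2(1-[Q^T\mathbf 1]_i).$$
Using (10), (3) and (13), we get
$$\|\phi\zeta\|_\mu^2\le8T\big(\mathcal H(\phi\mathbf u)+\mathcal H(\phi)\big)=O(T^{3/2}\Lambda^{35}).$$
By Lemma 5 and the Cauchy–Schwarz inequality, the last two terms of (14) contribute $O(\Lambda^{35}T^{-1/4})=O(\Lambda^{-5})$.

**Step 2: the first term as a sum over community pairs.** Define
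$$I_a=\sum_{i\in\mathcal B_a}d_i(s_i-z_i),\qquad J_{ab}=\sum_{i\in\mathcal B_a}d_i^b(z_i-u_a).$$
Since $\mu_i\zeta_i/T=\kappa_id_i(s_i-z_i)+\sum_jA_{ij}(z_j-z_i)$, summation by parts gives
$$\frac{\langle\phi^2,\zeta\rangle_\mu}T=\sum_a\kappa_a\phi_a^2I_a+\sum_{a,b}(\phi_b^2-\phi_a^2)\Big(J_{ab}+\tfrac12N_{ab}(u_a-u_b)\Big).\tag{15}$$
By Lemma 1, the same expression with the tree values of $I,J,N$ equals $\sum_a\phi_a^2r_a(\mathbf u)$. This is $O(\Lambda^{-5})$ by (13) and Lemma 5.

A local test can determine $\chi$ and simulate $T$ steps of the walk. So Lemma 3 gives, w.o.p.,
$$|I_a-I_a^{\mathcal T}|\le2\eta m_a,\quad|N_{ab}-N_{ab}^{\mathcal T}|\le\eta m_{ab},\quad|J_{ab}-J_{ab}^{\mathcal T}|\le2\eta m_{ab}.\tag{16}$$
By (11) and (13), the errors in $I$ and $N$ change (15) by $O(\eta T^{1/4})\mathcal H(\phi)$. The error in $J$ needs a finer bound.

**Step 3: the error in $J$.** Let $Z=T^{-1}\sum_{t<T}Z_t-u_{X_0}$, so that $z_i-u_i=\mathsf E_iZ$. Put
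$$S_{ab}=\sum_{i\in\mathcal B_a}d_i^b\,\mathsf E_iZ^2,\qquad\lambda^2=\frac{S_{ab}^{\mathcal T}}{\eta m_{ab}}.$$
By Lemma 3, the part of $J_{ab}$ coming from $|Z|\le\lambda$ is within $2\eta\lambda m_{ab}$ of its tree value. The event $|Z|>\lambda$ has total weight at most $\eta m_{ab}$ on the tree, by Markov's inequality. By Lemma 3, its weight on the graph is at most $2\eta m_{ab}$. Applying the Cauchy–Schwarz inequality on this event, we obtain w.o.p.
$$|J_{ab}-J_{ab}^{\mathcal T}|=O\Big(\sqrt{\eta m_{ab}(S_{ab}+S_{ab}^{\mathcal T})}\Big).\tag{17}$$

Let $\omega_t=\xi_t+|u_{X_{t+1}}-u_{X_t}|\le2$. Then $|Z|\le\sum_{t<T}\omega_t$, and hence
$$\phi_{X_0}|Z|\le\sum_{t<T}\big(\phi_{X_t}\omega_t+2|\phi_{X_t}-\phi_{X_0}|\big).\tag{18}$$
Take $L^2$ norms under the stationary measure $\sum_{i\in\mathcal B}d_i\mathsf E_i$. By stationarity, (10) and (13), each summand has norm $O(T\sqrt{\mathcal H(\phi)})$. Lemma 1 and $N_{ab}^{\mathcal T}\le m_{ab}$ give the same on the tree. Therefore
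$$\sum_{a,b}\phi_a^2(S_{ab}+S_{ab}^{\mathcal T})=O(T^4)\mathcal H(\phi).$$

Now use $|\phi_b^2-\phi_a^2|\le2\phi_a|\phi_b-\phi_a|+(\phi_b-\phi_a)^2$. Apply (17) and the Cauchy–Schwarz inequality to the first term, and (16) to the second. The error in $J$ changes (15) by $O(\sqrt\eta\,T^2)\mathcal H(\phi)=O(\Lambda^{35}/T)$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $n$ exceed an absolute constant. There is a deterministic $\mathbf u\in[0,1]^K$ such that, with probability at least $1-e^{-\Lambda}$:

1. $d_{\mathrm W}(\hat\nu_a,\nu_a)\le1/\Lambda$ for every community $a$;
2. $\mathcal B$ is a single component, and $|x_i(\infty)-z_i|\le1/\Lambda$ for every $i\in\mathcal B$, with $\mathbf z$ given by (9).

*Proof.* **Step 1: construction of $\mathbf u$.** By (2), $\mathbf r(\mathbf u)=\mathbf h-R\mathbf u$, where
$$R_{ab}=\frac1T\sum_{i\in\mathcal V_a}\mathbb E_i\Big[\chi\mu_o\big(1_{\{a=b\}}-\mathsf E_o1_{\{\tau\ge T,\ c_{X_T}=b\}}\big)\Big]$$
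and $0\le\mathbf h\le R\mathbf 1$. Given the walk, $\mu_o$ times the probability of $\tau\ge T$ equals $d_o\prod_{0<t<T}(1-\theta_{X_t})$. So $R$ is symmetric by Lemma 1.

Lemma 1 also makes $Q$ a self-adjoint contraction on functions of the rooted tree, with weight $\chi\mu_o$. The argument for (3), together with $N_{ab}^{\mathcal T}\le m_{ab}$, gives $0\preceq R\preceq H$.

Let $G=R+T^{-1/2}H$. It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $0\le\mathbf h\le G\mathbf 1$, the vector $\mathbf u=G^{-1}\mathbf h$ lies in $[0,1]^K$. Comparing (12) for $\mathbf u$ and for $\mathbf 1$ gives
$$T^{-1/2}\mathcal H(\phi\mathbf u)\le(\phi\mathbf u)^\top G(\phi\mathbf u)\le\phi^\top G\phi\le2\mathcal H(\phi).$$
This is the first condition in (13). The second follows from $\mathbf r(\mathbf u)=T^{-1/2}H\mathbf u$ and (11). Lemmas 4 and 6 now prove part 2.

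**Step 2: comparison with a truncated tree law.** On the graph or the tree, put $\hat x=z$ where $\chi=1$, and $\hat x=x(\infty)$ elsewhere. Let $\nu_a^\Lambda$ be the law of $\hat x_o$, with the root label uniform in $\mathcal V_a$.

A local test estimates $\hat x$ with mean absolute error at most $\Lambda^{-2}$. It computes $x(\infty)$ exactly if $\chi=0$, and otherwise averages $\Lambda^4$ independent copies of $T^{-1}\sum_{t<T}Z_t$. It then rounds to the nearest multiple of $\Lambda^{-2}$. Apply Lemma 3 to the indicator of each possible output. Together with Lemma 6, this gives w.o.p.
$$\max_ad_{\mathrm W}(\hat\nu_a,\nu_a^\Lambda)\le3\Lambda^{-2}.\tag{19}$$

**Step 3: removal of the truncation.** The definitions of $\mathbf u$ and $\nu_a^\Lambda$ make sense for every value of the parameter. Replace each agent by $p$ copies and divide the link probabilities by $p$. Once copies are identified, the tree is unchanged, while $R$, $H$ and $\mathbf h$ are multiplied by $p$. For each value of the parameter, $\mathbf u$ and $\nu_a^\Lambda$ are thus unchanged.

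Let $\Lambda_j=2^j\Lambda$ and $p=2^{C_0(j+1)}$. The enlarged model satisfies Assumption 1 with both $\Lambda_j$ and $\Lambda_{j+1}$, and $\log(pn)\le2\Lambda_j$. Hence some realization of it satisfies (19) for both parameters. It follows that
$$d_{\mathrm W}(\nu_a^{\Lambda_j},\nu_a^{\Lambda_{j+1}})\le3\Lambda_j^{-2}+3\Lambda_{j+1}^{-2}.\tag{20}$$

As $j\to\infty$, $\hat x_o\to x_o(\infty)$ almost surely. On a finite tree they are eventually equal. On an infinite tree their difference is at most $T^{-1}\sum_{t<T}\mathsf E_o1_{\{\tau\ge t\}}$, which tends to zero because $\tau<\infty$. Summing (20) and using (19) gives $d_{\mathrm W}(\hat\nu_a,\nu_a)\le8\Lambda^{-2}$. ∎

**Remark 1.** Consider an SBM whose expected degrees lie in a fixed compact subset of $(1,\infty)$. The choice $\Lambda=\lceil\log n\rceil$ allows $n/(\log n)^{O(1)}$ communities. If every nonzero $m_{ab}$ is at least $n^c$ for a fixed $c>0$, then $\Lambda$ can be taken to be a power of $n$, and the error is polynomially small.

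### D. The expected graph with renormalized stubbornness

Consider an SBM with $\sum_j\psi_{ij}=d$ for every agent, and put $W_{ab}=m_{ab}/m_a$. The unlabelled tree $\mathcal T$ is now a Galton–Watson tree with Poisson$(d)$ offspring. Given its shape, communities evolve along its branches according to $W$, and labels are uniform within communities.

Let $q<1$ solve $q=e^{-d(1-q)}$, and define
$$v=1-\frac2{d(1+q)}=1-\frac{\tanh\alpha}\alpha,\qquad\alpha=\frac{d(1-q)}2.$$
By (6), $1-q\ge1/(5\Lambda)$, so $v\ge\Lambda^{-3}$.

Let $\mathbb P^*$ be the law of the tree and the walk, biased by $d_o$ and conditioned on $|\mathcal T|=\infty$. Its normalizing constant is $\mathbb E[d_o;|\mathcal T|=\infty]=d(1-q^2)$. If $k_\infty$ is the number of returns to the root, the *renormalized stubbornness* is
$$\theta_a^*=\frac{\theta_a}v\,\mathbb E^*\big[(1-\theta_a)^{k_\infty}\big].\tag{21}$$

**Lemma 7.** The probabilities $p_t=\mathbb P^*(X_t=o)$ satisfy $\sum_{t\ge0}(t+1)p_t\le\sqrt T$.

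*Proof.* For $t\ge\Lambda^{34}$, let $\Lambda'=\lfloor t^{1/34}\rfloor$. Apply Lemmas 3 and 4 with parameter $\Lambda'$ and $\Theta=0$ to the one-community SBM with $(\Lambda')^{C_0}$ agents and degree $d$. By (5), the walk on $\mathcal B$ has spectral gap at least $(\Lambda')^{-33}$. The lazy walk is therefore at its starting point at time $(\Lambda')^{34}$ with probability at most $(\Lambda')^{-960}$. By Lemma 3, the corresponding probability under $\mathbb P^*$ is $O((\Lambda')^{-959})$.

The spectral measure of the walk at the root of a tree is symmetric, and $\lambda\le(1+\lambda)/2$ on $[0,1]$. So $p_t$ is at most twice this lazy return probability. Thus $p_t\le t^{-3}$ for $t\ge\Lambda^{34}$, and the sum is $O(\Lambda^{68})$. ∎

In particular, $\theta_a^*=(1+O(\theta_a\sqrt T))\,\theta_a/v$. Put $\vartheta=\Lambda^{-C_0}=T^{-20}$.

**Theorem 2.** Under the conditions of Theorem 1, consider an SBM with common expected degree $d$. Suppose that:

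- $\sum_bW_{ab}\theta_b\le\vartheta$ for every $a$;
- each community with $\theta_a>\vartheta$ is linked to only one community, which is non-stubborn;
- $\theta_a^*\le1$ for every $a$, which holds in particular if $\theta_a\le v$.

Let $\mathbf x^*$ be the final opinion vector over the expected graph with stubbornness (21) and initial opinions $\mathbf s$. Then, with probability at least $1-e^{-\Lambda}$,
$$\frac1n\sum_{i\in\mathcal B}\big(x_i(\infty)-x_i^*\big)^2\le\frac1{\Lambda^2},$$
and every community with $\theta_a\le\vartheta$ satisfies
$$\Big|\frac1{|\mathcal B_a|}\sum_{i\in\mathcal B_a}x_i(\infty)-\frac1{n_a}\sum_{i\in\mathcal V_a}x_i^*\Big|\le\frac1\Lambda.$$
All three hypotheses hold if $\max_a\theta_a\le\vartheta$.

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^K$ with weights $m_a=dn_a$, for which $W$ is self-adjoint. Let $\mathbf y$ and $\bar{\mathbf s}$ be the community means of $\mathbf x^*$ and $\mathbf s$. Put $\mathbf u=W\mathbf y\in[0,1]^K$ and $\mathbf f=\theta^*(\bar{\mathbf s}-\mathbf u)$. The equilibrium equation is $x_i^*=u_i+\theta_i^*(s_i-u_i)$, so
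$$\mathbf y=\mathbf u+\mathbf f,\qquad W^j\mathbf u-\mathbf u=-\sum_{l=1}^jW^l\mathbf f,\qquad|\mathbf f|\le\Lambda^3\theta.\tag{22}$$
We verify (13) for this $\mathbf u$. By homogeneity, assume $\mathcal H(\phi)=1$.

**Step 1: the energy condition.** From $\phi_a^2\le2\phi_b^2+2(\phi_a-\phi_b)^2$ we get $\langle\phi^2,W\theta\rangle\le4$. Apply (12) to the matrix of $\mathcal D$, and use $(I-W)\mathbf u=W\mathbf f$. This gives $\mathcal H(\phi\mathbf u)\le1+4\Lambda^3$, which implies the first condition in (13).

**Step 2: expansion along a fixed walk.** Fix the unlabelled tree and $X_0,\dots,X_T$. Let $\mathsf M$ integrate over the labels and the $\xi_t$, giving weight $m_a$ to root community $a$. Let $\|\cdot\|$ be the associated $L^2$ norm, and let $|w|$ be the depth of a vertex $w$.

Under $\mathsf M$, any two adjacent vertices have communities $(a,b)$ with weight $m_{ab}$. For vertices of depth at most $T$, the triangle inequality and Step 1 therefore give
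$$\|\phi_w-\phi_o\|=O(T),\qquad\|\phi_o(u_w-u_{w'})\|=O(T^2).\tag{23}$$

Suppose that $|\mathbf h|\le W\theta$ and $j\le T$. Self-adjointness and the first estimate in (23), applied to a path of length $j$, give
$$|\langle\phi^2,W^j\mathbf h-\mathbf h\rangle|\le O(T)\|\phi_oh_o\|+O(T^2\vartheta)=O(T^{-9}),\tag{24}$$
because $\|\phi_oh_o\|^2\le4\vartheta$. In particular, $\mathsf M[\phi_o^2\theta_w]$ and $\mathsf M[\phi_o^2(W\theta)_w]$ are $O(1)$.

Write
$$Z_T-u_o=(u_{X_T}-u_o)+\sum_{t<T}1_{\{\tau=t\}}(s_{X_t}-u_{X_T}),$$
multiply by $\phi_o^2$, and integrate. By (22) and (24), the first term gives $-|X_T|\langle\phi^2,W\mathbf f\rangle+O(T^{-7})$. Each summand with $X_t=o$ gives $O(1)$.

Now let $w=X_t\ne o$, and let $k_t$ be the number of earlier visits to $w$. Given the labels, the event $\tau=t$ has probability
$$\theta_w(1-\theta_w)^{k_t}\prod_{t'<t,\ X_{t'}\ne w}(1-\theta_{X_{t'}}).$$
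Dropping the product costs $O(T\vartheta)$. Indeed, $\mathsf M[\phi_o^2\theta_w\theta_{w'}]=O(\vartheta)$ for distinct $w,w'$, as one sees by first integrating the label of a deepest one.

Next replace $u_{X_T}$ by $u_w$. There are two cases.

- If $X_T$ is $w$ or a descendant of $w$, the conditional mean of $u_{X_T}-u_w$, given the labels of $o$ and $w$, is $O(T\Lambda^3\vartheta)$ by (22).
- Otherwise, let $w'$ be the parent of $w$. If $\theta_w>\vartheta$, the second hypothesis gives $u_w=y_{w'}=u_{w'}$. The cost is therefore at most
$$\mathsf M\big[\phi_o^2(W\theta)_{w'}|u_{X_T}-u_{w'}|\big]+\mathsf M\big[\phi_o^2\theta_w1_{\{\theta_w\le\vartheta\}}|u_{w'}-u_w|\big].$$
By the Cauchy–Schwarz inequality and (23), this is $O(T^2\sqrt\vartheta)=O(T^{-8})$.

What remains is $\langle\phi^2,W^{|w|}\mathbf h_t\rangle$, where $\mathbf h_t=\theta(1-\theta)^{k_t}(\bar{\mathbf s}-\mathbf u)$. By (24), it equals $\langle\phi^2,W\mathbf h_t\rangle+O(T^{-9})$. Define $k_t$ and $\mathbf h_t$ in the same way when $X_t=o$. Then
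$$\mathsf M[\phi_o^2(Z_T-u_o)]=\sum_{t<T}\langle\phi^2,W\mathbf h_t\rangle-|X_T|\langle\phi^2,W\mathbf f\rangle+O\big(\#\{t<T:X_t=o\}\big).\tag{25}$$

**Step 3: the drift condition.** Replacing $\mu_o$ by $d_o$ in (9) changes $\sum_a\phi_a^2r_a(\mathbf u)$ by at most $1/T$. The right side of (25) is $O(T\Lambda^3)$. So, by (6), replacing $\chi$ by $1_{\{|\mathcal T|=\infty\}}$ also costs $O(1/T)$. Thus
$$\sum_a\phi_a^2r_a(\mathbf u)=\frac{1-q^2}T\,\mathbb E^*\mathsf M[\phi_o^2(Z_T-u_o)]+O(1/T).$$

The depth of the walk has conditional drift $1-2/d_{X_t}$ away from the root, and drift $1$ at the root. By Lemma 1, $\mathbb E^*[2/d_{X_t}]=\mathbb E^*[2/d_o]=1-v$. Hence Lemma 7 gives
$$\mathbb E^*|X_T|=vT+O(\sqrt T).$$
By reversal, $k_t$ is distributed as the number of returns to $o$ up to time $t$. This number differs from $k_\infty$ with probability at most $\sum_{t'>t}p_{t'}$. Therefore
$$\sum_{t<T}\mathbb E^*[\theta_a(1-\theta_a)^{k_t}]=Tv\theta_a^*+O(\theta_a\sqrt T).$$
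The two leading terms in the mean of (25) cancel. What is left is $\sum_a\phi_a^2r_a(\mathbf u)=O(\Lambda^3T^{-1/2})$, which proves (13).

**Step 4: the two bounds.** By Lemma 6, w.o.p. $x_i(\infty)=z_i+O(\Lambda^{-5})$ on $\mathcal B$. We have
$$\langle\mathbf 1,\theta\rangle=\langle\mathbf 1,W\theta\rangle\le\vartheta dn,\qquad\mathcal D(\mathbf u)=\langle\mathbf u,W\mathbf f\rangle\le\Lambda^3\vartheta dn.$$
Inequality (18) with $\phi=\mathbf 1$ then gives $\sum_{i\in\mathcal B}(z_i-u_i)^2=O(T^2\Lambda^4\vartheta n)$. Also $\sum_i(x_i^*-u_i)^2\le\sum_i\theta_i^*\le\Lambda^3\vartheta n$. This proves the first bound.

Let $\theta_a\le\vartheta$. On the tree rooted in community $a$, the event $\tau<T$ has probability at most $T\vartheta$ given the shape and the walk. By (22), the tree value of $\sum_{i\in\mathcal B_a}(z_i-u_a)$ is thus $O(n_aT\Lambda^3\vartheta)$. By Lemmas 3 and 4, the mean of $\mathbf z$ over $\mathcal B_a$ is $u_a+O(1/T)$ w.o.p. Since $|y_a-u_a|\le\Lambda^3\vartheta$, the second bound follows. ∎

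**Remark 2.** Sparsity makes weakly stubborn agents act as if they were $1/v$ times as stubborn. The reason is that the walk in (2) often retraces its steps, so it is more likely to stop before it has travelled a given distance. As $d\to\infty$, $v\to1$ and the usual expected-graph prediction is recovered. As $d\downarrow1$, $v\sim(d-1)^2/3$ and the correction diverges.

## V. Examples

**Example 1 (The expected graph misjudges polarization).** Take two equal communities with initial opinions $0$ and $1$, a fixed expected degree $d>1$, and $W_{12}=W_{21}=\beta$. Let all agents have stubbornness $\theta=2\beta=n^{-0.9}$. Over the expected graph, the final opinions of the two communities differ by
$$\frac\theta{\theta+2\beta(1-\theta)}\to\frac12,$$
whatever the value of $d$. Theorem 2 applies with $\Lambda=\lceil\log n\rceil$ and $\theta^*\sim\theta/v$. The difference between the two mean opinions in the giant component therefore converges in probability to $1/(1+v)$. This is about $0.86$ for $d=2$ and $0.62$ for $d=5$.

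**Example 2 (A chain of communities).** Fix $d>1$ and arrange $K$ equal communities on a path, with $W_{a,a\pm1}=1/2$ and $W_{11}=W_{KK}=1/2$. Let only the two end communities be stubborn. Theorem 1 applies once $n_a\ge2\lceil\log n\rceil^{C_0}$. An agent in the middle may then be $n/(\log n)^{O(1)}$ links away from the nearest stubborn agent.

Some logarithmic condition is necessary. Take instead $n_a=\lfloor\log n/(2d)\rfloor$, with initial opinion $1$ at the ends and $0$ elsewhere. Consecutive pairs of communities share no link with probability at least $e^{-dn_a}\ge n^{-1/2}$, independently of each other. With high probability, the middle community is cut off from both ends and keeps opinion $0$. Its tree law, however, puts mass at least $1-q$ on opinion $1$. So Theorem 1 is false with any exponent $C_0<1$.

## VI. Conclusion

For sparse supercritical block models satisfying Assumptions 1 and 2, the branching tree predicts the final opinions of every community, however weak or remote the stubborn influence is. Under the further conditions of Theorem 2, the prediction for the giant component is the FJ model over the expected graph with the stubbornness (21). The exponent $C_0$ is large, so the bounds are of asymptotic interest. Its optimal value, which is at least one, is not determined here. Nor is the case treated in which some agents have expected degree at most one.

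## References

[1] L. Wang, Y. Xing, K. H. Johansson. On final opinions of the Friedkin-Johnsen model over random graphs with partially stubborn community. arXiv:2409.05063.

[2] N. E. Friedkin, E. C. Johnsen. Social influence and opinions. *J. Math. Sociol.*, 1990.

[3] Y. Xing, K. H. Johansson. Concentration in gossip opinion dynamics over random graphs. arXiv:2301.05352.

[4] J. Gutiérrez-Ramírez, D. Salas, V. Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207.

[5] P. Andreou, M. Olvera-Cravioto. Opinion dynamics on non-sparse networks with community structure. arXiv:2401.04598.

[6] N. Fraiman, T.-C. Lin, M. Olvera-Cravioto. Opinion dynamics on directed complex networks. arXiv:2209.00969.

[7] D. Acemoglu, G. Como, F. Fagnani, A. Ozdaglar. Opinion fluctuations and disagreement in social networks. *Math. Oper. Res.*, 2013.

[8] J. Hermon, A. Šarković, P. Sousi. Cutoff for random walk on random graphs with a community structure. arXiv:2212.04469.

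[9] A. Faggionato. Random walks and exclusion processes among random conductances on random infinite clusters: homogenization and hydrodynamic limit. arXiv:0704.3020.

[10] C. Gu, T. Hutchcroft, X. Li. Diffusivity and metric exponents for slightly supercritical percolation in high dimensions. arXiv:2611.30115.

[11] R. Lyons, R. Pemantle, Y. Peres. Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory Dynam. Systems*, 1995.

[12] M. Ajtai, J. Komlós, E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 1982.

[13] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[14] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

[15] J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1961.

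[16] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.

[17] D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] I. Benjamini, G. Kozma, N. Wormald. The mixing time of the giant component of a random graph. *Random Structures Algorithms*, 2014.

[20] N. Fountoulakis, B. A. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures Algorithms*, 2008.
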